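# Pan-Private Stream Publishing under Repeated Unannounced Intrusions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mechanisms for $w$-event privacy save budget by publishing only when the statistics change. They either pay for a change test at every timestamp, or rely on a secret threshold that one intrusion into memory exposes. We show that this choice can be avoided. We first construct a sparse vector technique that keeps pure $\epsilon$-differential privacy when its state is read, without notice, at any $k$ moments between $w$ tests. Its error is $O((k+1)\log w/\epsilon)$, which is optimal for $1\le k\le w^{0.99}$, $\epsilon\le1$ and large $w$. We then use it to publish $d$ counts over an infinite stream, against $k$ unannounced intrusions in every window of $w$ timestamps, at most one per timestamp. If every window consists of at most $m$ constant stretches, then with probability $2/3$ the mean absolute error at all timestamps of a given window is
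$$O\left(\frac{m+k}{\epsilon}\left(1+\frac{\log w}{d}\right)\right).$$
We prove that this is optimal among all mechanisms with pure privacy, up to a constant factor and an additive $1/4$, for $2\le m\le w^{0.99}$, every $k\le w$, every $d$, and sufficiently many users.

## 1. INTRODUCTION

A service that reports road traffic or hospital admissions may run for years. Kellaris, Papadopoulos, Xiao and Papadias [10] introduced *$w$-event privacy* for such services. It hides the activity of a user during any $w$ consecutive timestamps. Their mechanisms BD and BA compare the current counts with the last release, and skip the publication if the two are close. For $d$ counts and $m$ publications per window, they bound the average error of BD by
$$4\,\frac{2^m-1}{m\epsilon}+\frac{2w}{\epsilon d}.\tag{1}$$

The second term arises because the outcome of every comparison is treated as public. This has a benefit: the comparisons need no secret. Section 4.5 of [10] uses this fact to sketch *pan-private* variants, intended to withstand an intruder who reads the memory of the curator. They allow one unannounced intrusion in the lifetime of the system, or several intrusions that the curator detects.

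Later schemes [11, 12] make the comparisons cheaper with the *sparse vector technique* (SVT). SVT pays once for a whole run of negative tests, because they share a noisy threshold. An intruder who reads the threshold removes this saving.

**The problem.** We ask how far (1) can be improved while retaining pan-privacy. Since the stream is infinite, we limit the intruder per window, in the same way that $w$-event privacy limits the user. We allow $k$ unannounced intrusions in every window, at most one per timestamp.

**Contributions.** All our results concern pure privacy.

1. We design the *Cauchy Monitor* (CM), an SVT whose state is one real number that may be read between tests. Against $k$ intrusions, its error on $w$ tests is $O((k+1)\log w/\epsilon)$ (Theorem 1). A constant number of intrusions therefore costs only a constant factor over ordinary SVT. We prove a matching lower bound for $1\le k\le w^{0.99}$, $\epsilon\le1$ and large $w$ (Theorem 4).

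2. We design *Monitored Publication* (MP). On streams with at most $m$ constant stretches per window, it attains the bound in the abstract. If the counts vary by $\gamma$ within a stretch, for a known $\gamma$, the error grows by $\gamma$. If $m$ is unknown, $m$ is replaced by $m\log^2(m+1)$ (Theorems 2 and 3, Corollary 1).

3. We show that MP is optimal, up to a constant factor and an additive $1/4$, for $2\le m\le w^{0.99}$, all $k\le w$, all $d$, and sufficiently many users (Theorem 5). The dependence on $k$ is forced even by streams that change only once.

4. We show that, with sufficiently many users, a term of order $w/(\epsilon d)$ is unavoidable for mechanisms that keep no secret between timestamps, as BD and BA do (Theorem 6).

Compared with (1), the dependence on $m$ drops from exponential to linear, and the dependence on $w$ from linear to logarithmic. The two bounds measure slightly different things. Our $m$ describes the data, whereas the $m$ in (1) counts publications. Also, we bound the *largest* error in a window. Our upper bounds thus apply to the average over the window with the same probability, but we do not claim lower bounds for the average.

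## 2. BACKGROUND

Section 2.1 reviews private change detection, and Section 2.2 reviews privacy under intrusions.

### 2.1 Change Detection on Streams

Two distributions are *$\epsilon$-close* if the probabilities that they assign to any event are within a factor $e^\epsilon$. A mechanism is $\epsilon$-differentially private if its output distributions on neighboring inputs are $\epsilon$-close. Inputs joined by a chain of $R$ neighboring pairs then give $\epsilon R$-close distributions, whose Kullback–Leibler (KL) divergence is at most $\epsilon R$. We write $\langle Lap(\lambda)\rangle^d$ for $d$ independent Laplace variables of scale $\lambda$.

SVT originates in [5]. In its textbook form [6], it draws a noisy threshold and reports the first query whose noisy answer exceeds it. The error on $w$ queries is $O(\log w/\epsilon)$. Dwork et al. [3] give a general transformation for slowly varying functions, which updates the output only when a noisy comparison detects a change. Adaptive sampling [11] and SPAS [12] apply SVT to histogram streams. MP follows the same outline, with a different test.

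Under *approximate* privacy, the threshold need not be secret [8, 2]. The pure privacy loss of such independent tests, however, grows linearly with their number [2].

### 2.2 Pan-Privacy

Pan-privacy was introduced in [4], and combined with continual output in [3]. The device of adding noise to a counter both before and after counting comes from this literature; see also [1]. Mir et al. [13] give pan-private sketches and lower bounds. We borrow from these lower bounds the observation that an intruder can run a stolen state on inputs of her choice. Feldman et al. [7] study repeated intrusions on user devices.

Amin et al. [1] show that pure pan-privacy against two unrestricted intrusions is equivalent to sequentially interactive local privacy. The reason is that two intrusions can surround a single row. This is why we allow one intrusion per timestamp. Even so, the intruder can surround the events of a user many times within a window.

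We are not aware of an earlier SVT with pure privacy and logarithmic error under unannounced intrusions, or of earlier lower bounds for this task in terms of their number.

## 3. PROBLEM DEFINITION

We state the model, the accuracy goal, and the threshold problem on which our solution rests.

**Setting and privacy goal.** At each timestamp $t$, the curator reads $n$ *slots* in order. A slot is either empty or holds a *row*, which is a standard basis vector of $\mathbb R^d$. The sum of the rows is the count vector $\mathbf c_t$. Slots serve only to give neighboring streams a common clock. Our mechanism ignores empty slots, and its guarantees do not depend on $n$. Throughout, $w\ge2$, and a *window* is a set of $w$ consecutive timestamps.

DEFINITION 1 (after [10]). *Two stream prefixes are **$w$-neighboring** if they differ only within one window, and at each timestamp in at most one slot, which is empty in one of them.*

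A mechanism updates its state after each slot. It closes timestamp $t$ by emitting $\mathbf o_t\in\mathbb R^d\cup\{null\}$ and preparing its state for timestamp $t+1$. Each step depends only on the position in the stream, the state, the current slot and fresh randomness. As usual in pan-privacy, steps are atomic and erased values cannot be recovered. States lie in standard Borel spaces, and we assume exact real arithmetic.

An *intrusion at timestamp $t$* reads the whole state after $i$ slots of that timestamp, for some $0\le i\le n$. The mechanism is not notified. The *view* consists of all outputs and all states that were read.

DEFINITION 2. *A mechanism is **$(w,k)$-pan-private** with budget $\epsilon$ if its views on any two $w$-neighboring prefixes are $\epsilon$-close, for every set of intrusions with at most one per timestamp and at most $k$ per window.*

For $k=0$ this is $w$-event privacy. The definition also covers an intruder who chooses her moments adaptively. Once her coins are fixed, the event that she uses a given set of moments is an event of the view for that set, and we can sum over the sets.

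**Accuracy goal.** The *distance* between $\mathbf x,\mathbf y\in\mathbb R^d$ is the mean absolute error $\|\mathbf x-\mathbf y\|_1/d$. The *estimate* at $t$ is the last non-null output up to $t$, or $\mathbf 0$ if there is none. The *error* at $t$ is its distance from $\mathbf c_t$.

DEFINITION 3. *A stream is **$(m,\gamma)$-stable** if every window splits into at most $m$ intervals, called stretches, in each of which any two count vectors are at distance at most $\gamma$. For $\gamma=0$ we call it **$m$-stable**. A mechanism is **$(\alpha,\beta)$-accurate** on a class of streams if, for each stream in the class and each window, with probability at least $1-\beta$ all errors in the window are at most $\alpha$.*

Privacy is required on all streams, whether or not they are stable.

**Threshold monitoring.** A *monitor* reads real numbers $x_1,\dots,x_w$, one per atomic step. At each step it stays *quiet*, or raises an *alarm* and halts. Two inputs are neighboring if $|x_t-x'_t|\le1$ for all $t$. The monitor is *$k$-pan-private* with budget $\epsilon$ if its views on neighboring inputs are $\epsilon$-close for any $k$ or fewer intrusions between steps. It has *gap* $g$ with failure probability $\beta$ if, on every input, with probability at least $1-\beta$ it neither raises an alarm at a step with $x_t\le0$ nor stays quiet at a step with $x_t\ge g$.

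**Benchmark methods.** Textbook SVT fails after one intrusion. Suppose that the intruder reads a noisy threshold $\theta\le0$ before the first step, and that the query noise is $Lap(4/\epsilon)$. The probabilities of $w$ quiet steps on the inputs $(0,\dots,0)$ and $(1,\dots,1)$ then differ by a factor $e^{\epsilon w/4}$.

The Uniform method of [10] is easy to protect. We add noise of scale $w/\epsilon$ to the counters before and after every timestamp. A row that arrives before the intrusion is hidden by the first noise, and a later row by the second. The largest error in a window is $O\big(\frac w\epsilon(1+\frac{\log w}d)\big)$ with probability $2/3$, and does not improve on stable streams.

## 4. PROPOSED METHODS

Section 4.1 explains the idea. Sections 4.2 and 4.3 present CM and MP, and Section 4.4 bounds the error of MP.

### 4.1 Main Idea

Intrusions cut an execution into intervals, and the intruder knows the state at both ends of each. We want an interval to cost a constant amount of budget, whatever its length. This must hold for all intervals at once, since the monitor does not know where the cuts are.

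We let the state follow a Markov process that can be killed, and we let the data control only its *clock*. Input $x_t$ advances the process by an amount of time $u_t$ proportional to $e^{\eta x_t}$. The alarm is raised when the process is killed. The transition across an interval then depends on the data only through $U=\sum_t u_t$. Changing every $x_t$ by at most 1 changes $U$ by a factor of at most $e^\eta$, however many terms there are.

It remains to find a process whose transition density, between *any* two states, is insensitive to a small rescaling of time. Gaussian tails are too light for this. We use Cauchy steps on the half-line, killed according to the classical reflection principle. The robustness of heavy-tailed noise to rescaling also underlies smooth sensitivity [14].

### 4.2 Cauchy Monitor (CM)

Figure 1 shows one step. The state is a number $s>0$, and $u>0$ is the time by which the process advances.

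> **Step**$(s,u)$
> 1. Draw a standard Cauchy variable $Z$, and set $s'=s+uZ$
> 2. **If** $s'>0$, then with probability $\dfrac{4ss'}{u^2+(s+s')^2}$ set $s=s'$ and **Return** *quiet*
> 3. In all other cases, erase $s$ and **Return** *alarm*

**Figure 1: One step of CM**

LEMMA 1. *Run Step from state $s$ with times $u_1,\dots,u_r$, where $r\ge1$, stopping at an alarm. Consider*

*(a) the density of staying quiet throughout and ending in state $s'$,*

*(b) the probability of staying quiet throughout, and*

*(c) the probability of raising the alarm at step $r$.*

*If each $u_i$ is multiplied by its own factor in $[e^{-\eta},e^{\eta}]$, each of these quantities changes by a factor in $[e^{-3\eta},e^{3\eta}]$. Moreover, for $s=1$, quantity (b) is at most $1/u_r$ and quantity (c) is at most $u_r$.*

PROOF. Let $f_u(y)=u/(\pi(u^2+y^2))$ be the density of $uZ$. A quiet step from $s$ to $s'>0$ has density
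$$K_u(s,s')=\frac{4uss'}{\pi\,(u^2+(s-s')^2)\,(u^2+(s+s')^2)}=f_u(s'-s)-f_u(s'+s).$$
Extended to all real arguments, this expression is odd in each of them. Hence $K_u(s,y)K_v(y,s')$ is even in $y$. Expanding the product and using $f_u*f_v=f_{u+v}$ gives
$$\int_0^\infty K_u(s,y)K_v(y,s')\,dy=\frac12\int_{\mathbb R}K_u(s,y)K_v(y,s')\,dy=K_{u+v}(s,s').$$
Thus (a) equals $K_U(s,s')$, where $U=u_1+\dots+u_r$. The perturbation changes $\ln U$ by at most $\eta$, and
$$\frac{\partial\ln K_U(s,s')}{\partial\ln U}=1-\frac{2U^2}{U^2+(s-s')^2}-\frac{2U^2}{U^2+(s+s')^2}\in[-3,1].$$
This proves the claim for (a). Integrating over $s'$ proves it for (b), which equals
$$G_U(s)=\Pr[\,|UZ|<s\,]=\tfrac2\pi\arctan(s/U).$$
Let $U^-=U-u_r$ and $G_0=1$. Then (c) equals
$$G_{U^-}(s)-G_U(s)=\frac2\pi\int_0^1\frac{u_r\,s}{s^2+(U^-+\theta u_r)^2}\,d\theta .$$
For each $\theta$, the numerator changes by a factor of at most $e^{\eta}$ and the denominator by at most $e^{2\eta}$, in either direction. This proves the claim for (c). For $s=1$, the integrand is at most $u_r$, and $G_U(1)\le1/U\le1/u_r$. □

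To solve threshold monitoring, CM starts from $s=1$ and calls Step$(s,u_t)$ at step $t$, where
$$u_t=\frac{\beta}{2w}\,e^{\eta x_t},\qquad \eta=\frac{\epsilon}{3(k+1)}.$$

THEOREM 1. *For every $k\ge0$, $\epsilon>0$ and $0<\beta<1$, CM is $k$-pan-private with budget $\epsilon$. With failure probability $\beta$, it has gap*
$$g=\frac{3(k+1)}{\epsilon}\ln\frac{4w}{\beta^2}.$$

PROOF. Fix a view. The intrusions split the executed steps into at most $k+1$ nonempty intervals, each starting from a state that the view determines. By the Markov property, the density of the view is a product with one factor of type (a), (b) or (c) per interval. On a neighboring input, every $u_t$ changes by a factor in $[e^{-\eta},e^\eta]$. By Lemma 1, the density changes by a factor of at most $e^{3\eta(k+1)}=e^\epsilon$.

If $x_t\le0$, then $u_t\le\beta/(2w)$. By Lemma 1, an alarm at any such step has total probability at most $\beta/2$. At the first step with $x_t\ge g$ we have $u_t\ge2/\beta$, so CM stays quiet through that step with probability at most $\beta/2$. □

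### 4.3 Monitored Publication (MP)

MP divides time into *blocks* of $w$ timestamps, as in the block reduction of [10, Section 3]. It takes a *schedule* $\eta_1\ge\eta_2\ge\dots>0$, where $\eta_j$ governs the wait for the $j$-th publication of a block and that publication itself. It also takes $\gamma\ge0$ and $0<\beta<1$, and sets
$$\ell=\ln(6w^2/\beta),\qquad T=6d+7\ell .$$
Besides the position in the stream, its state holds the index $j$, the monitor state $s$, the last release $\mathbf o$, and noisy counters $\mathbf h$. Figure 2 gives the pseudocode.

> // Preparation
> 1. **If** $t$ begins a block, set $j=1$ and $s=1$
> 2. Set $\mathbf h=\langle Lap(1/\eta_j)\rangle^d$
>
> // Slots
>
> 3. Add each arriving row to $\mathbf h$
>
> // Closing
>
> 4. **If** $j>1$, call Step$(s,u_t)$ with $u_t=\exp\big(\eta_j(\|\mathbf h-\mathbf o\|_1-\gamma d)-T\big)$
> 5. **If** $j=1$ or Step raised an alarm, set $\mathbf o=\mathbf h+\langle Lap(1/\eta_j)\rangle^d$, output $\mathbf o$, and set $s=1$, $j=j+1$
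> 6. **Else** output $null$
> 7. Erase $\mathbf h$ and $u_t$

**Figure 2: Pseudocode of MP at timestamp $t$**

The fresh noise in Line 5 is necessary. Without it, an intruder could subtract the counters she has read from the release, and obtain the exact sum of the later rows.

THEOREM 2. *MP is $(w,k)$-pan-private with budget $\epsilon$ whenever*
$$(4k+6)\,\eta_1+8\sum_{j\ge1}\eta_j\le\epsilon.\tag{2}$$

PROOF. Fix a prefix length and an admissible set of intrusions. We enlarge the view so that it contains one value $\mathbf z_t$ of $\mathbf h$ for every timestamp. If $t$ is intruded, $\mathbf z_t$ is the value that was read. Otherwise it is the value before the first slot.

Let $\mathbf a_t$ and $\mathbf b_t$ be the sums of the rows of timestamp $t$ that arrive before and after this moment. Then $\mathbf a_t=\mathbf 0$ unless $t$ is intruded, and the counters at closing equal $\mathbf z_t+\mathbf b_t$. The earlier outputs determine the stored release and the index $j(t)$ in force at $t$. Hence, for a fixed enlarged view, $u_t$ depends on the stream only through $\mathbf b_t$.

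Call a *leg* a maximal sequence of calls to Step at consecutive timestamps, with no intrusion or reset of $s$ between them. The view determines the legs and their starting states, and $j(t)$ is constant on each leg. A leg ends with an alarm, with an intrusion that reads its final state, or with the end of a block or of the prefix.

We write the joint density of the execution step by step, and integrate out the values of $s$ that were not read. These values appear only in the factors contributed by Step. The density of the enlarged view is therefore the product of

* for each timestamp, the density of $\langle Lap(1/\eta_{j(t)})\rangle^d$ at $\mathbf z_t-\mathbf a_t$;
* for each publication, the same density at $\mathbf o_t-\mathbf z_t-\mathbf b_t$;
* for each leg, a quantity of type (a), (b) or (c) from Lemma 1.

Now pass to a $w$-neighboring prefix. Let $W$ be the part of the differing window that lies in the prefix. It meets at most two blocks. Outside $W$, the vectors $\mathbf a_t$ and $\mathbf b_t$ are unchanged. Inside $W$, each moves by at most 1 in $L_1$ norm, so $\ln u_t$ moves by at most $\eta_{j(t)}$. We bound the change in the logarithm of the density.

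*Counters.* Only the intruded timestamps of $W$ contribute, for a total of at most $k\eta_1$.

*Publications.* Each index is used for at most one publication per block. The total is at most $2\sum_j\eta_j$.

*Legs that end with an alarm.* There is at most one per index and block. By Lemma 1, the total is at most $6\sum_j\eta_j$.

*Other legs.* Only legs that meet $W$ contribute. At most one contains the last timestamp of $W$. Any other ends at some $t$ such that $t+1$ lies in $W$ and is intruded or begins a block. There are thus at most $k+2$ such legs, for a total of at most $3(k+2)\eta_1$.

The four bounds sum to the left side of (2). The actual view is a function of the enlarged one. □

### 4.4 Utility Analysis

We first bound the error for an arbitrary schedule, and then choose the schedule.

THEOREM 3. *For every $m\ge1$, MP is $(\alpha,\beta)$-accurate on $(m,\gamma)$-stable streams, with*
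$$\alpha=\gamma+\frac{8+10\ell/d}{\eta_{m+1}}.$$

PROOF. Fix a block, and let $\Lambda=2(d+\ell)$, so that $T=3\Lambda+\ell$. Call the block *good* if

(i) every noise vector drawn with scale $1/\eta_j$ has $L_1$ norm at most $\Lambda/\eta_j$;

(ii) no call with $u_t\le e^{-\ell}$ raises an alarm, and no call with $u_t\ge e^{\ell}$ is quiet.

The $L_1$ norm of a noise vector, multiplied by $\eta_j$, is a sum $\Gamma$ of $d$ independent unit exponentials. We have $\Pr[\Gamma>\Lambda]\le e^{-\Lambda/2}\,\mathbb E[e^{\Gamma/2}]=2^de^{-d-\ell}\le e^{-\ell}$. Hence (i) fails with probability at most $2we^{-\ell}$.

For (ii), condition on the execution up to a publication. Draw in advance the unit-scale counter noise for the rest of the block. Until the next alarm, $j$ and $\mathbf o$ do not change. The at most $w-1$ times $u_t$ that would be passed to Step are therefore fixed, independently of the coins of Step. By Lemma 1, each call with $u_t\le e^{-\ell}$ raises the next alarm with probability at most $e^{-\ell}$. Also, the monitor stays quiet through the first call with $u_t\ge e^\ell$ with probability at most $e^{-\ell}$. Summing over at most $w$ publications, (ii) fails with probability at most $w^2e^{-\ell}$.

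A window meets at most two blocks, so they are good with probability at least $1-6w^2e^{-\ell}=1-\beta$.

Consider a good block, split into at most $m$ stretches. Suppose that the last release before $t$ was made in the stretch of $t$. Then $\mathbf h-\mathbf o$ is the difference of two count vectors of that stretch, plus three noise vectors. By (i) and the monotonicity of the schedule,
$$\|\mathbf h-\mathbf o\|_1\le\gamma d+3\Lambda/\eta_j .$$
So $u_t\le e^{-\ell}$, and the call is quiet by (ii). Each stretch therefore contains at most one publication, and $j\le m+1$ throughout the block.

At a publication, the error is at most $2\Lambda/(d\eta_{m+1})\le\alpha$. At any other timestamp, (ii) gives $u_t<e^\ell$. Then
$$\|\mathbf c_t-\mathbf o\|_1\le\|\mathbf h-\mathbf o\|_1+\frac{\Lambda}{\eta_j}\le\gamma d+\frac{T+\ell+\Lambda}{\eta_j}\le\gamma d+\frac{8d+10\ell}{\eta_{m+1}}=\alpha d.\qquad\square$$

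COROLLARY 1. *For all $m\ge1$, $k\ge0$ and $\epsilon>0$, some schedule makes MP $(w,k)$-pan-private with budget $\epsilon$, and $(\alpha,\beta)$-accurate on $(m,\gamma)$-stable streams with*
$$\alpha=\gamma+\frac{8m+4k+22}{\epsilon}\left(8+\frac{10\ln(6w^2/\beta)}{d}\right).$$
*Another schedule, which does not depend on $m$, gives the same privacy and, for every $m\ge1$,*
$$\alpha=\gamma+O\left(\frac{k+m\log^2(m+1)}{\epsilon}\left(1+\frac{\log(w/\beta)}d\right)\right).$$

PROOF. For the first claim, let $\eta_1=\dots=\eta_{m+1}=\epsilon/(8m+4k+22)$, and let each later term be half of its predecessor. Then $\sum_j\eta_j=(m+2)\eta_1$, and (2) holds with equality.

For the second, let $\eta_j=\epsilon/\big(30(k+j\log_2^2(j+1))\big)$. Grouping the indices between powers of two gives $\sum_j1/(j\log_2^2(j+1))\le1+\pi^2/6<3$. The left side of (2) is thus at most $6\epsilon/30+24\epsilon/30$. In both cases we apply Theorems 2 and 3. □

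## 5. LOWER BOUNDS

We now evaluate CM and MP against all possible mechanisms. The common tool is that an intrusion reveals the entire state, so the divergences incurred between successive intrusions add up.

Let $\mathrm{kl}(p\|q)$ be the KL divergence between Bernoulli variables with means $p$ and $q$. Since binary entropy is at most $\ln2$,
$$\mathrm{kl}(p\|q)\ge p\ln\frac1q-\ln2\ge\frac12\ln\frac1{4q}\qquad\text{for }p\ge\tfrac12.\tag{3}$$

Fix moments $\tau_1<\dots<\tau_r$ at which the state is read, and let $\tau_0$ be the start of the execution. Let $V_i(S)$ be the view on input $S$ up to and including $\tau_i$, with $V_0$ empty. For inputs $S$ and $S'$, the *hybrid* $H_i$ follows $S$ up to $\tau_{i-1}$ and $S'$ afterwards.

LEMMA 2. *Let $(S,S')$ be a random pair of inputs, independent of the coins of the mechanism. Suppose that, for every value of the pair, $V_r(S)$ and $V_r(S')$ are $\Delta$-close. For each $i$, take a randomized test that is given $V_i$ and the pair. Let $p_i$ and $q_i$ be its overall acceptance probabilities when the mechanism runs on $S$ and on $H_i$, respectively. Then*
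$$\Delta\ge\sum_{i=1}^r\mathrm{kl}(p_i\|q_i).$$

PROOF. Fix the pair. Given $V_{i-1}$, the next part of the view is drawn from a kernel that depends only on the state at $\tau_{i-1}$ and on the input between $\tau_{i-1}$ and $\tau_i$. (For $i=1$, the kernel includes the initialization.) This kernel is the same for $H_i$ and $S'$. Moreover, $V_{i-1}$ has the same law under $H_i$ and $S$. Hence the $i$-th term in the chain rule for $\mathrm{KL}(V_r(S)\|V_r(S'))$ equals $\mathrm{KL}(V_i(S)\|V_i(H_i))$, and
$$\Delta\ge\mathrm{KL}\big(V_r(S)\,\|\,V_r(S')\big)=\sum_{i=1}^r\mathrm{KL}\big(V_i(S)\,\|\,V_i(H_i)\big).$$
We apply the data processing inequality to each test. We then average over the pair, using the joint convexity of $\mathrm{kl}$. □

### 5.1 Threshold Monitoring

On small inputs, a monitor must usually be ready to raise an alarm. On large inputs, it can be ready only a few times before the alarm occurs. The intruder picks a moment at which the latter is unlikely, and repeats this $k$ times.

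THEOREM 4. *Let $1\le k<w$. If a monitor is $k$-pan-private with budget $\epsilon$ and has gap $g>0$ with failure probability $1/3$, then*
$$\lceil g\rceil\ge\frac{k}{2\epsilon}\ln\frac{L}{12},\qquad\text{where }L=\left\lfloor\frac{w-1}{k}\right\rfloor .$$

PROOF. Let $S=(0,\dots,0)$ and $S'=(g,\dots,g)$. Their views are $\epsilon\lceil g\rceil$-close. For $t<w$, call a state after step $t$ *armed* if input $g$ at step $t+1$ would raise the alarm with probability at least $1/3$. Let $F_t$ be the event that the first $t$ steps are quiet and leave an armed state.

On an input that starts with $t$ zeros followed by $g$, the alarm is raised exactly at step $t+1$ with probability at least $2/3$. Hence $\frac23\le\Pr_S[F_t]+\frac13(1-\Pr_S[F_t])$, and so $\Pr_S[F_t]\ge1/2$.

We choose steps $0=t_0<t_1<\dots<t_k\le w-1$ in turn, and intrude after $t_1,\dots,t_k$. Given $t_{i-1}$, the hybrid $H_i$ consists of $t_{i-1}$ zeros followed by copies of $g$. For $t_{i-1}\le t<w$, it raises the alarm at step $t+1$ with probability at least $\Pr_{H_i}[F_t]/3$. These alarm events are disjoint, so the probabilities $\Pr_{H_i}[F_t]$ sum to at most 3. We can thus pick $t_i\in(t_{i-1},t_{i-1}+L]$ with $\Pr_{H_i}[F_{t_i}]\le3/L$.

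Lemma 2 with the tests $F_{t_i}$, together with (3), gives $\epsilon\lceil g\rceil\ge\frac k2\ln(L/12)$. □

By Theorems 1 and 4, the optimal gap is $\Theta(k\log w/\epsilon)$ for $1\le k\le w^{0.99}$, $\epsilon\le1$ and sufficiently large $w$.

### 5.2 Count Publishing

For counts, the intruder can also strike in the middle of a timestamp. At that moment the mechanism cannot know whether a publication will be needed. It must remember the first half of the rows accurately, even if the stream turns out to be constant.

THEOREM 5. *Let $2\le m\le w$, $0\le k\le w$, $d\ge1$, $\epsilon>0$, and*
$$X=m\ln(2^dw/m)+k\ln(2^dw).$$
*Suppose that timestamps have $n\ge X/\epsilon$ slots. If a mechanism is $(w,k)$-pan-private with budget $\epsilon$ and $(\alpha,1/3)$-accurate on $m$-stable streams, then*
$$\alpha\ge\frac{X}{2^{13}\,\epsilon d}-\frac14 .$$

PROOF. Suppose not. Let $a=\lfloor4\alpha\rfloor+1$ and $R=256\,ad$. Then $\epsilon R<X/8$, and in particular $2R\le n$. We prove that
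$$\epsilon R\ge\frac m2\ln\frac{2^dw}{m}\qquad\text{and}\qquad\epsilon R\ge\frac k4\ln(2^dw).\tag{4}$$
Averaging these gives $\epsilon R\ge X/8$, a contradiction.

*Encoding.* Greedily choose a set $P\subseteq\{0,a,\dots,255a\}^d$ whose members differ pairwise in more than $d/2$ coordinates. Each choice excludes at most $2^d\,256^{d/2}=32^d$ points, so $|P|\ge8^d$. Distinct members are at distance more than $a/2>2\alpha$.

We call the first $R$ slots of a timestamp its *first half*, and the next $R$ its *second half*. All other slots are empty. Each half reserves $256a$ slots for each column. It encodes a vector by filling, for each column, as many reserved slots as the vector specifies. Two encoded prefixes of length $w$ that differ only in first halves are joined by a chain of at most $R$ neighboring pairs, since we can switch one slot position at a time in all timestamps at once. Their views are therefore $\epsilon R$-close.

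*The cost of changes.* This is a packing argument [9, 3]. Take $m-1$ disjoint intervals in $\{2,\dots,w\}$, each of length $L=\lfloor(w-1)/(m-1)\rfloor\ge w/(2m)$. Consider the streams with empty second halves whose counts lie in $P$, change exactly once in each interval, and never change elsewhere. They are $m$-stable, and their number is
$$N=|P|\,\big((|P|-1)L\big)^{m-1}.$$
For each of them, consider the event that all estimates in the first window are within $\alpha$ of its counts. These $N$ events are disjoint. Under any one fixed stream of the family, each has probability at least $\frac23e^{-\epsilon R}$. Hence
$$\epsilon R\ge\ln(2N/3)\ge(m-1)\ln(4^dL)\ge\frac m2\ln\frac{2^dw}m .$$

*The cost of intrusions.* Assume $k\ge1$. Let $Y_t,Y'_t$, for $t\le w$, be independent and uniform in $P$, and let $\mathbf c^*=(256a,\dots,256a)$. In the prefix $S$, timestamp $t$ has first half $Y_t$ and second half $\mathbf c^*-Y_t$. All its count vectors equal $\mathbf c^*$.

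Let $\pi_t$ be the probability, over $S$ and the coins, that $t$ is the first timestamp with error above $\alpha$. Accuracy gives $\sum_{t\le w}\pi_t\le1/3$, so at least half of the timestamps have $\pi_t\le1/w$. Fix $r=\lceil k/2\rceil$ of them, $t_1<\dots<t_r$, and let $\tau_i$ be the moment between the two halves of $t_i$. Obtain $S'$ from $S$ by replacing the first half of each $t_i$ with $Y'_{t_i}$. The views on $S$ and $S'$ are $\epsilon R$-close.

We define test $i$, writing $t=t_i$. The test takes the state read at $\tau_i$, and simulates the rest of timestamp $t$ with fresh coins on the second half $\mathbf c^*-Y'_t$. Let $\mathbf e$ be the resulting estimate at $t$. The test accepts if

(i) $Y_t\ne Y'_t$,

(ii) all estimates before $t$ are within $\alpha$ of $\mathbf c^*$, and

(iii) $\mathbf e$ is within $\alpha$ of $\mathbf c^*+Y_t-Y'_t$.

Suppose that the mechanism runs on $S$. Together with the simulation, this is an execution on the counts $\mathbf c^*,\dots,\mathbf c^*,\mathbf c^*+Y_t-Y'_t$. These begin a 2-stable stream. Hence $p_i\ge\frac78\cdot\frac23\ge\frac12$.

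Suppose instead that it runs on $H_i$. Up to $\tau_i$, this input differs from $S$ only in the first half of $t$, which is $Y'_t$. Together with the simulation, we get an execution on constant counts. It has the same law as an execution on $S$ through timestamp $t$. This execution and $Y'_t$ are jointly independent of $Y_t$.

Conditions (i) and (iii) force $\mathbf e$ to be at distance more than $\alpha$ from $\mathbf c^*$. With (ii), this makes $t$ the first timestamp with error above $\alpha$, an event of probability $\pi_t$. Given the execution and $Y'_t$, at most one value of $Y_t$ satisfies (iii). Therefore
$$q_i\le\frac{\pi_t}{|P|}\le\frac1{8^dw}.$$
Lemma 2 and (3) now give $\epsilon R\ge\frac r2\ln(8^dw/4)\ge\frac k4\ln(2^dw)$. This proves (4). □

For $m\le w^{0.99}$ we have $X=\Theta((m+k)(d+\log w))$. Theorem 5 then matches Corollary 1 at $\gamma=0$ and $\beta=1/3$, up to a constant factor and the additive $1/4$. The additive term is absorbed when $\epsilon$ is below an absolute constant. For $k=w$, the lower bound likewise matches Uniform: against an intruder who may come at every timestamp, skipping publications gains at most a constant factor.

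### 5.3 Mechanisms without Secrets

Call a mechanism *memoryless* if $\mathbf o_t$ depends only on $t$, the rows of timestamp $t$, the earlier outputs and fresh randomness. BD and BA are memoryless, since their earlier outputs determine their earlier budgets. Such mechanisms must pay linearly in $w$ even when there is no intruder.

THEOREM 6. *Let $n\ge w/\epsilon$. If a memoryless mechanism is $w$-event private with budget $\epsilon$ and $(\alpha,1/3)$-accurate on 2-stable streams, then*
$$\alpha\ge\frac{w}{9\epsilon d}-\frac1{2d}.$$

PROOF. Suppose not, and let $b=\lfloor2\alpha d\rfloor+1$. Then $\epsilon b<2w/9$, and so $b\le n$. Let $S$ be the empty prefix of length $w$, and let $S'$ have $b$ rows in the first column at every timestamp. Their output distributions are $\epsilon b$-close.

We may take the state between timestamps to be the list of outputs. Reading it reveals nothing further, so Lemma 2 applies with $\tau_i$ just after output $i$, for $i=1,\dots,w$. Test $i$ accepts if the estimate at $i$ is within $\alpha$ of $\mathbf 0$. Then $p_i\ge2/3$. The hybrid $H_i$ begins a 2-stable stream whose count vector at $i$ is at distance $b/d>2\alpha$ from $\mathbf 0$, so $q_i\le1/3$. Hence
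$$\epsilon b\ge w\cdot\mathrm{kl}\big(\tfrac23\,\big\|\,\tfrac13\big)=\frac{w\ln2}3>\frac{2w}9,$$
a contradiction. □

## 6. CONCLUSION

We studied $w$-event private publishing when the memory of the curator is read repeatedly and without notice, at most once per timestamp. To avoid error of order $w/(\epsilon d)$, a mechanism must keep a secret between timestamps. The Cauchy Monitor keeps one whose exposure costs a fixed amount of budget each time. For $m$-stable streams with $2\le m\le w^{0.99}$, $k\le w$, small $\epsilon$ and sufficiently many users, the optimal bound on the largest error in a window is $\Theta\big(\frac{m+k}\epsilon(1+\frac{\log w}d)\big)$ under pure privacy.

Two questions remain open. For $m$ close to $w$, our upper and lower bounds contain $m\log w$ and $m\log(w/m)$, respectively. We also have not determined the optimal error averaged over time, whose dependence on $k$ may be milder.
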